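# Polynomially many samples certify invariant sets of stable sparse networks under nearly tight Lipschitz bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods that prove a set positive invariant (PI) from sampled transitions and a Lipschitz bound need a number of samples exponential in the state dimension $n$. This paper shows that, in the max norm, this growth can be avoided. Suppose the system is close to a stable linear network in which each state depends on $k$ states, and its Lipschitz bounds are tight to within a fixed $\ell_1$ small-gain margin. Then $O(n^k\log n)$ random samples from twice the constraint cube suffice, and linear programming returns a PI polytope in time polynomial in $n$ and the settling time. The polytope is PI for every map that fits the data and the bounds, so the guarantee relies on neither sparsity nor linearity. The sample bound extends to nonlinear sparse networks that have a sufficiently robust PI set. The margin is sharp. For uniformly stable, nearly linear networks of bounded degree, the least number of samples is exponential in the number of states whose gain exceeds one, up to an arbitrarily small tolerance at that threshold. A similar dichotomy holds for uncoupled copies of any nonlinear system. Finally, if the Lipschitz bound exceeds both one and the true constant by a fixed amount, then uniform sampling, or use of the Euclidean norm, forces exponentially many samples for every system.

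## I. Introduction

A trajectory that starts in a positive invariant (PI) set never leaves it, so a PI set inside the state constraints is a proof of safety. When a model is available, such sets are computed by the geometric algorithm [1] and its robust version [2].

Without a model, scenario methods bound the probability that invariance fails [3]. Strong, Kashani, Danielson, and Bridgeman obtain deterministic guarantees from a Lipschitz bound, first with designed samples [4] and then with any pre-collected data set [5]. The sample bounds in [5], for grids and for uniform samples, are exponential in the dimension $n$. Each refinement of their tree also creates $2^n$ nodes, which they identify as a limitation.

Exponential growth is regarded as the price of a Lipschitz-based guarantee [6]. Worst-case lower bounds for reachability support this view [7], [8]. Multiscale sampling improves the dependence on resolution but remains exponential in $n$ [9]. The known ways around it assume structure, such as linearity [10], monotonicity [11], or a decomposition into subsystems [6], and their guarantees depend on that assumption being true. For the related problem of approximating the maximal PI set, Korda asked whether exponential growth can be overcome for classes such as sparse systems [12].

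This paper shows that structure can reduce the sample size without being assumed by the certificate. As in [5], the guarantees use only the data and max norm Lipschitz bounds. There are three results.

1. For sparse networks, polynomially many random samples certify every set that is invariant with an explicit margin (Theorem 2). For nearly linear stable networks with nearly tight bounds, such a set exists and is computed in polynomial time (Theorem 3).
2. For uniformly stable, nearly linear networks of bounded degree, the logarithm of the optimal sample size is governed by the number of states whose $\ell_1$ gain exceeds one (Theorem 4). For uncoupled copies of an arbitrary nonlinear system, a low-dimensional set recursion separates linear from exponential growth, apart from borderline cases (Theorem 5).
3. Both the sampling law and the norm matter. If the bound exceeds one and the true constant by a fixed amount, uniform samples or the Euclidean norm force exponential growth for every system (Theorem 6).

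The mechanism is specific to the max norm. To bound one component of the successor of $x$, we use a sample that is far from $x$, displaced along the few coordinates that matter in the direction that lowers that component. The observed decrease cancels most of the Lipschitz penalty. The remaining coordinates of the sample may be equally far from $x$ at no extra cost, so they need not be covered.

Several tools are classical. The Lipschitz envelope is due to McShane [13] and is standard in set membership identification [14]. The robust set iteration is from [2]. The $\ell_1$ small-gain condition and its worst-case sign inputs come from robust control [15]. The random direction in Theorem 6(b) follows the idea of [16].

### Notation and Preliminaries

Throughout, $n\ge2$, and $\|\cdot\|$ is the max norm or its induced matrix norm. The closed cube of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. The subvector of $x$ with indices in $J$ is $x_J$, and $J^c$ is the complement of $J$. Row $i$ of a matrix $A$ is $A_i$, and $|A|$ is the entrywise absolute value. For a vector $w\ge0$, let $[-w,w]=\prod_i[-w_i,w_i]$. The Minkowski sum is $\oplus$, and $\mathbf 1$ is the vector of ones.

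A real-valued Lipschitz function on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant [13]. So does a Lipschitz map between Euclidean spaces [17].

## II. Problem Statement

Consider an unmodeled system
$$x^+=T(x),\qquad T:\mathbb R^n\to\mathbb R^n, \tag{1}$$
whose constraint set has been scaled to lie in $B_1$.

**Assumption 1.** Each component $T_i$ is $L_i$-Lipschitz in the max norm. The bounds $L_i$ are known, and $L\ge1$ satisfies $L\ge L_i$ for all $i$.

The setting of [5] has a single bound for all components. A data set is $\mathcal D=\{(y,T(y)):y\in\mathcal Y\}$, where $\mathcal Y\subset\mathbb R^n$ has $M\ge1$ elements. A map is *consistent* if it obeys the bounds $L_i$ and agrees with $T$ on $\mathcal Y$.

**Definition 1.** A set $\mathcal S$ is PI for a map $T'$ if $T'(\mathcal S)\subseteq\mathcal S$. The data *certify* $\mathcal S$ if it is PI for every consistent map.

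Any method whose guarantee rests only on $\mathcal D$ and Assumption 1 must return a certified set. Lower bounds for certification therefore apply to all such methods, including adaptive ones.

Unlike [5], we allow samples outside the constraint set. Our designed samples and our main sampling law use $B_2$. If only admissible states can be sampled, those results apply to any cube whose double is admissible.

### A. Data driven geometric conditions of invariance

Define the box $F(x)=\prod_i[\underline F_i(x),\overline F_i(x)]$ by
$$\overline F_i(x)=\min_{y\in\mathcal Y}\big(T_i(y)+L_i\|x-y\|\big),\qquad
\underline F_i(x)=\max_{y\in\mathcal Y}\big(T_i(y)-L_i\|x-y\|\big). \tag{2}$$

**Lemma 1.** The data certify $\mathcal S$ if and only if $F(x)\subseteq\mathcal S$ for all $x\in\mathcal S$.

*Proof.* Every consistent map sends $x$ into $F(x)$. Conversely, if $z\in F(x)$, then adding $(x,z)$ to the data preserves the bounds $L_i$. Extending each component gives a consistent map that sends $x$ to $z$. ∎

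The tests in [5, Lemma 3 and Alg. 2] bound the successor of each state using one sample. When all $L_i=L$, any such test needs $M\ge L^n$ to certify a compact set $\mathcal S$ with interior. To see this, let $r>0$ be the largest distance from a point of $\mathcal S$ to $\mathcal Y$. The test places a cube of radius $Lr$ in $\mathcal S$, and this cube is covered by the $M$ cubes $B_r(y)$. For $L>1$, a polynomial bound must therefore combine samples, as (2) does.

### B. What distant samples reveal

For a map $f$ that obeys the bounds $L_i$, and for $r\ge0$, define
$$G^f_r(x)=\prod_{i=1}^n\Big[\max_{B_r(x)}f_i-L_ir,\ \ \min_{B_r(x)}f_i+L_ir\Big]. \tag{3}$$
If $\rho\ge r$, every point of $B_\rho(x)$ is within $\rho-r$ of $B_r(x)$. Hence
$$\{f(x)\}=G^f_0(x)\subseteq G^f_r(x)\subseteq G^f_\rho(x). \tag{4}$$
For a matrix $A$ with $\|A_i\|_1\le L_i$, define the *slack* $s_i=L_i-\|A_i\|_1$. Then
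$$G^A_r(x)=Ax+r[-s,s]. \tag{5}$$

**Definition 2.** A map $f$ is *$k$-sparse* if each $f_i$ depends only on the coordinates in a set $J_i$ of size $k$. Given these sets and a resolution $0<\eta\le1$, the data *probe* a point $a\in B_1$ if, for every $i$ and every $u\in[-2,2]^{J_i}$, some $y\in\mathcal Y$ satisfies
$$\|y_{J_i}-u\|\le\eta,\qquad \|(y-a)_{J_i^c}\|\le\eta .$$

By gridding each set of coordinates $J_i$, one point can be probed with $n\lceil2/\eta\rceil^k$ samples. The next lemma shows that $G_r$ is the most that samples at distance $r$ can reveal, and that probing nearly attains it.

**Lemma 2.** Let Assumption 1 hold.

(a) If $\|x-y\|\ge r$ for all $y\in\mathcal Y$, then $G^T_r(x)\subseteq F(x)$.

(b) Let $f$ be $k$-sparse, obey the bounds $L_i$, and satisfy $\|T-f\|\le e$ on $B_3$. If the data probe $a$, $x\in B_1$, and $\|x-a\|\le r\le1$, then
$$F(x)\subseteq G^f_r(x)\oplus B_{e+2L\eta}.$$

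*Proof.* We treat the upper endpoints, since the lower ones are symmetric.

(a) For any $y\in\mathcal Y$ and any $\rho\ge\max(r,\|x-y\|)$, (4) gives
$$T_i(y)+L_i\rho\ \ge\ \min_{B_\rho(x)}T_i+L_i\rho\ \ge\ \min_{B_r(x)}T_i+L_ir. \tag{6}$$
Take $\rho=\|x-y\|$ and minimize over $y$.

(b) Let $z$ minimize $f_i$ over $B_r(x)\subseteq B_2$. Let $y$ be the sample given by Definition 2 for $u=z_{J_i}$. Then $y\in B_3$, and sparsity gives $T_i(y)\le f_i(z)+L\eta+e$. The coordinates of $x-y$ are at most $r+\eta$ in absolute value, both on $J_i$ and on $J_i^c$. Thus $\overline F_i(x)\le f_i(z)+L_ir+e+2L\eta$. ∎

## III. Algorithm for Data Driven PI Set Synthesis

In this section the constraint set is $B_1$. The algorithm replaces a partition of the state space by bounds that each involve $k$ coordinates. These bounds are valid whether or not $T$ is sparse.

### A. Local bounds

For an index set $J$ of size $k$ and $u\in[-1,1]^J$, let
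$$\rho_J(y,u)=\max\big(\|u-y_J\|,\ 1+\|y_{J^c}\|\big).$$
Define $\overline F_{i,J}(u)$ and $\underline F_{i,J}(u)$ as in (2), with $\rho_J(y,u)$ in place of $\|x-y\|$. Both are $L$-Lipschitz in $u$.

**Lemma 3.** Let $x\in B_1$. For every $J$, the interval $[\underline F_{i,J}(x_J),\overline F_{i,J}(x_J)]$ contains side $i$ of both $F(x)$ and $G^T_1(x)$. Under the hypotheses of Lemma 2(b) with $a=0$, the interval for $J=J_i$ lies in side $i$ of $G_1^f(x)\oplus B_{e+2L\eta}$.

*Proof.* We have $\rho_J(y,x_J)\ge\max(1,\|x-y\|)$, so the first claim follows from (2) and (6). For the second, use the sample chosen in the proof of Lemma 2(b) with $r=1$. It satisfies $\rho_{J_i}(y,x_{J_i})\le1+\eta$. ∎

### B. Algorithm

Alg. 1 encloses the local bounds in a linear inclusion $x^+\in\hat Ax+[-w,w]$. It then runs the iteration of [2] on the polytopes
$$\mathcal S_t=\Big\{x:\ |\hat A^\theta x|+\sum_{\nu=0}^{\theta-1}|\hat A^\nu|w\le\mathbf 1\ \text{ for }0\le\theta\le t\Big\}.$$
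The set $\mathcal S_t$ consists of the states from which every trajectory of the inclusion stays in $B_1$ through time $t$.

**Algorithm 1: Synthesize PI polytope**

*Require:* $\mathcal D$, the bounds $L_i$, an integer $k\le n$, a resolution $\eta$, and a horizon $h$.

1. Choose $\Gamma\subset[-1,1]$ of size $\lceil1/\eta\rceil$ such that every point of $[-1,1]$ is within $\eta$ of $\Gamma$.
2. For each $i$ and each $J$ of size $k$, minimize $\omega$ over $(b,\omega)\in\mathbb R^J\times\mathbb R$, subject to $\|b\|_1\le L_i$ and
$$\overline F_{i,J}(u)-\omega\le b^\top u\le\underline F_{i,J}(u)+\omega\quad\text{for all }u\in\Gamma^J.$$
3. For each $i$, keep the $J$ with the smallest $\omega$. Set $\hat A_i$ equal to $b$ on $J$ and to zero elsewhere. Set $w_i=\omega+2L\eta$.
4. For $t=1,\dots,h$, return $\mathcal S_{t-1}$ if $\mathcal S_t=\mathcal S_{t-1}$.
5. Return $\emptyset$.

**Theorem 1.** Let Assumption 1 hold. For every data set, Alg. 1 returns a certified, possibly empty, polytope in $B_1$ defined by at most $2nh$ inequalities. For fixed $k$ and rational inputs, its running time is polynomial in the input size, $h$, and $1/\eta$.

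*Proof.* The local bounds and the function $u\mapsto b^\top u$ are $L$-Lipschitz. The constraints of Step 2 therefore hold on all of $[-1,1]^J$ with $w_i$ in place of $\omega$. By Lemma 3,
$$F(x)\cup G_1^T(x)\subseteq\hat Ax+[-w,w]\qquad\text{for all }x\in B_1. \tag{7}$$
The inclusion maps $\mathcal S_t$ into $\mathcal S_{t-1}$. If these sets are equal, Lemma 1 shows that they are certified.

Step 2 solves at most $n^{k+1}$ linear programs of polynomial size. Step 4 solves at most $2nh$, one for each new inequality. ∎

## IV. Sample Bounds

### A. Polynomial bounds for stochastic samples

**Assumption 2.** All coordinates of all sampled states are independent, with a common law $\mu$ such that
$$\mu([-\eta,\eta])\ge1-\tfrac1n,\qquad \mu\big([u-\tfrac\eta2,u+\tfrac\eta2]\big)\ge p>0\quad\text{for all }u\in[-2,2].$$

The following two laws qualify, and neither depends on the system.

- *Sparse excitation.* Each coordinate is uniform on $[-2,2]$ with probability $1/n$ and is zero otherwise. Then $p=\eta/(8n)$.
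- *Gaussian samples.* Each coordinate is centered normal with variance $\eta^2/(2\log 2n)$. The Gaussian tail bound gives the first condition. Bounding the density at $2+\eta/2$ gives the second with $p=\frac12(2n)^{-(2/\eta+1/2)^2}$.

**Lemma 4.** Let Assumption 2 hold and fix sets $J_1,\dots,J_n$ of size $k$. The data probe the origin with probability at least $1-\delta$ if
$$M\ \ge\ 4p^{-k}\log\frac{n\lceil4/\eta\rceil^k}{\delta}. \tag{8}$$

*Proof.* Choose $\lceil4/\eta\rceil$ points of $[-2,2]$ such that every point of that interval is within $\eta/2$ of one of them. Fix $i$ and a point of the resulting grid on $[-2,2]^{J_i}$. With probability at least $p^k(1-1/n)^n\ge p^k/4$, one sample is within $\eta/2$ of this point on $J_i$ and within $\eta$ of zero elsewhere. All samples fail with probability at most $\exp(-Mp^k/4)$. A union bound over the $n\lceil4/\eta\rceil^k$ choices completes the proof. ∎

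For fixed $k$, $\eta$, and $\delta$, the bound (8) is $O(n^k\log n)$ under sparse excitation. It is also polynomial, with a much larger degree, for Gaussian samples.

**Theorem 2.** Let Assumptions 1 and 2 and the bound (8) hold. Suppose $\|T-f\|\le e$ on $B_3$ for some $k$-sparse map $f$ that obeys the bounds $L_i$. With probability at least $1-\delta$, the data certify every set $\mathcal S\subseteq B_1$ such that
$$G^f_1(x)\oplus B_{e+2L\eta}\subseteq\mathcal S\qquad\text{for all }x\in\mathcal S. \tag{9}$$

*Proof.* By Lemma 4, the data probe the origin with this probability. Apply Lemma 2(b) with $a=0$ and $r=1$, and then Lemma 1. ∎

Condition (9) does not require $f$ to be close to linear. Suppose that $f_i(x+t\sigma^i)=f_i(x)+\ell_it$ for some $\sigma^i\in B_1$ and all $x,t$. Multiples of maxima, minima, and log-sum-exp functions of signed coordinates have this property. By (3), condition (9) then holds for every set that is robustly PI for $f$ under additive disturbances of size $L_i-\ell_i+e+2L\eta$ in coordinate $i$.

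Theorem 2 does not address the cost of finding $\mathcal S$. When $f$ is linear, Alg. 1 finds a certified set.

**Theorem 3.** Let Assumptions 1 and 2 and the bound (8) hold. Suppose $\|T(x)-Ax\|\le e$ on $B_3$, where $A$ is an unknown Schur stable matrix with at most $k$ nonzero entries per row and with slack $s\ge0$. Let $v=s+(3e+8L\eta)\mathbf 1$, and suppose
$$\gamma:=\Big\|\sum_{t\ge0}|A^t|\,v\Big\|<1,\qquad \|A^h\|\le1-\gamma .$$
With probability at least $1-\delta$, Alg. 1 returns a certified polytope
$$\mathcal S\supseteq(1-\gamma)\,\mathcal O_A,\qquad \mathcal O_A:=\{x:\|A^tx\|\le1\text{ for all }t\ge0\}.$$

*Proof.* Choose each $J_i$ to contain the support of $A_i$. Assume that the data probe the origin, which has probability at least $1-\delta$.

By Lemma 3 and (5), the choice $J=J_i$, $b=(A_i)_{J_i}$, $\omega=s_i+e+2L\eta$ is feasible in Step 2. Hence $w_i\le s_i+e+4L\eta$.

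For $x\in B_1$, the upper endpoint of side $i$ of $G_1^T(x)$ is at least $A_ix+s_i-e$. By (7), it is at most $\hat A_ix+w_i$. Applying this at $x$ and $-x$ gives $|(A_i-\hat A_i)x|\le2e+4L\eta$. Therefore
$$\hat Ax+[-w,w]\subseteq Ax+[-v,v]\qquad\text{for all }x\in B_1.$$

It follows that a trajectory of the fitted inclusion that stays in $B_1$ before time $t$ satisfies $\|x(t)\|\le\|A^tx(0)\|+\gamma$. Taking $t=h$ shows that $\mathcal S_h=\mathcal S_{h-1}$, so the algorithm returns in Step 4. Induction on $t$ shows that every trajectory from $(1-\gamma)\mathcal O_A$ stays in $B_1$. This set thus lies in every $\mathcal S_t$. Theorem 1 gives certification. ∎

The map $T$ in Theorem 3 may be nonlinear and dense. If $T(x)=Ax$, then $\mathcal O_A$ is the maximal PI set in $B_1$, and the output approaches it as $s$ and $\eta$ tend to zero. If the sets $J_i$ are known, $n\lceil2/\eta\rceil^k$ designed samples can replace the random ones.

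### B. When polynomially many samples suffice

We now show that the small-gain condition reflects a limit on all methods. Define the gain of state $i$, and the number of gains above a level $\theta$, by
$$\gamma_i=\sum_{t\ge0}\sum_{j=1}^n|(A^t)_{ij}|\,s_j,\qquad m(\theta)=\#\{i:\gamma_i>\theta\}.$$
Let $M^\star$ be the least size of a data set, with samples placed anywhere, that certifies a subset of $B_1$ with the origin in its interior.

**Theorem 4.** Fix $k$, $L$, $K\ge1$, and $\lambda,\varepsilon\in(0,1)$. There are constants $c,C,e_0>0$, independent of $n$, with the following property. Let Assumption 1 hold. Let $A$ have at most $k$ nonzero entries in each row and column, slack $s\ge0$, and $\|A^t\|\le K\lambda^t$ for all $t\ge0$. If $\|T(x)-Ax\|\le e_0\|x\|$ on $B_3$, then
$$c\,\exp\big(c\,m(1+\varepsilon)\big)\ \le\ M^\star\ \le\ C\,n\,\exp\big(C\,m(1-\varepsilon)\big). \tag{10}$$

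Thus $M^\star$ is polynomial in $n$ if $m(1-\varepsilon)=O(\log n)$, and only if $m(1+\varepsilon)=O(\log n)$.

*Proof.* Set
$$H=\frac K{1-\lambda},\qquad \Lambda=H(L+1)+1,\qquad e_0=\frac{\varepsilon}{8H\Lambda}.$$
Then $\sum_t\|A^t\|\le H$ and $\gamma_i+\varepsilon\le\Lambda$.

*Upper bound.* Let $r=1/\Lambda$ and $v=s+(\varepsilon/H)\mathbf 1$. Define
$$\mathcal S=\Big\{r\sum_{t\ge0}A^tw(t):\ w(t)\in[-v,v]\Big\}.$$
This set has the origin in its interior and satisfies $A\mathcal S\oplus r[-v,v]\subseteq\mathcal S$. Its points obey $|x_i|\le r(\gamma_i+\varepsilon)\le1$. It is therefore covered by at most
$$\prod_i\lceil\gamma_i+\varepsilon\rceil\le\lceil\Lambda\rceil^{m(1-\varepsilon)}$$
cubes of radius $r$ with centers in $B_1$.

Probe each center with resolution $\eta=r\varepsilon/(4HL)$, using at most $n\lceil2/\eta\rceil^k$ samples per center. Since $3e_0+2L\eta\le r\varepsilon/H$, Lemma 2(b) and (5) give $F(x)\subseteq Ax+r[-v,v]\subseteq\mathcal S$ for all $x\in\mathcal S$. So $\mathcal S$ is certified.

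*Lower bound.* We construct a growing trajectory that stays far from all samples.

*Step 1: Select states that can be driven separately.* Choose an integer $\tau\ge1$ with $LH\lambda^\tau\le\varepsilon/8$. Let
$$N_i=\{j:(A^t)_{ij}\ne0\text{ for some }0\le t<\tau\},\qquad \beta=1+k+\dots+k^{\tau-1}.$$
Each $N_i$ has at most $\beta$ elements, and each index belongs to at most $\beta$ of these sets. Greedy selection gives a set $I$ of at least $m(1+\varepsilon)/\beta^2$ states with $\gamma_i>1+\varepsilon$ and pairwise disjoint $N_i$.

It suffices to show that $M^\star\ge(2\tau)^{-1}\exp(|I|/(2\tau))$. Suppose instead that a data set with $2\tau M\exp(-|I|/(2\tau))<1$ certifies a set $\mathcal S\subseteq B_1$ with the origin in its interior.

*Step 2: Choose phases.* Give each $i\in I$ an independent uniform phase $\phi_i$ modulo $2\tau$. Say that $i$ *opposes* the sample $y$ at time $t$ if
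$$(t\equiv\phi_i\text{ and }y_i\le0)\quad\text{or}\quad(t\equiv\phi_i+\tau\text{ and }y_i>0).$$
For fixed $y$ and $t$, these events are independent over $i$, and each has probability $1/(2\tau)$. A union bound over the $M$ samples and the $2\tau$ residues of $t$ shows that, for some phases, every sample is opposed at every time. Fix such phases.

*Step 3: Define the trajectory.* Let $r_t=r_0\kappa^t$, where $\kappa^\tau=1+\varepsilon/8$. Take $r_0>0$ small enough that $B_{\Lambda r_\tau}\subseteq\mathcal S$. For $i\in I$ and $j\in N_i$, let $\theta\in\{0,\dots,2\tau-1\}$ be congruent to $\phi_i-1-t$, and set
$$w_j(t)=\begin{cases}\ \ r_ts_j\operatorname{sign}(A^\theta)_{ij},&\theta<\tau,\\ -r_ts_j\operatorname{sign}(A^{\theta-\tau})_{ij},&\theta\ge\tau.\end{cases}$$
All other entries of $w(t)$ are zero. Start at $x(0)=0$. Let $x(t+1)$ be the coordinatewise projection of $Ax(t)+w(t)$ onto the box $G^T_{r_t}(x(t))$, and write
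$$x(t+1)=Ax(t)+w(t)+d(t).$$

If $x(t)\in B_1$ and $r_t\le1$, the endpoints of $G^T_{r_t}(x(t))$ and $G^A_{r_t}(x(t))$ differ by at most $e_0(\|x(t)\|+r_t)$. By (5), this also bounds $\|d(t)\|$. As long as these conditions hold, induction using
$$x(t)=\sum_{\theta=0}^{t-1}A^\theta\big(w(t-1-\theta)+d(t-1-\theta)\big) \tag{11}$$
gives $\|x(t)\|\le H(L+1)r_t$ and $\|d(t)\|\le e_0\Lambda r_t=\varepsilon r_t/(8H)$. In particular, $x(t)\in\mathcal S$ for $t\le\tau$.

*Step 4: Derive a contradiction.* Let $t\ge\tau$. Suppose that $x(0),\dots,x(t)\in\mathcal S$ and $r_{t-1}\le1$, which is true for $t=\tau$.

Consider coordinate $i\in I$ of (11) when $t\equiv\phi_i$. The terms in $w$ with $\theta<\tau$ are nonnegative and sum to at least $\kappa^{-\tau}r_t(\gamma_i-\varepsilon/8)$. The remaining terms in $w$ total at most $\varepsilon r_t/8$ in absolute value, and so do the terms in $d$. Hence
$$x_i(t)\ge r_t\Big(\frac{1+7\varepsilon/8}{1+\varepsilon/8}-\frac\varepsilon4\Big)>r_t .$$
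In the same way, $x_i(t)<-r_t$ when $t\equiv\phi_i+\tau$.

Every sample is opposed at time $t$. Therefore $\|x(t)-y\|>r_t$ for all $y\in\mathcal Y$, and also $r_t<\|x(t)\|\le1$. Lemmas 2(a) and 1 give $x(t+1)\in F(x(t))\subseteq\mathcal S$. By induction, $r_t\le1$ for all $t$, which contradicts $\kappa>1$. ∎

A dichotomy also holds without linearity, stability, or an equilibrium. Let $g:\mathbb R^k\to\mathbb R^k$ satisfy Assumption 1. Let $T$ consist of $N$ uncoupled copies of $g$, each with the same bounds, so that $n=kN$. Consistent maps may still couple the copies.

Let $\mathcal K_0\subseteq\mathcal X_0\subseteq[-1,1]^k$ be nonempty compact sets of initial and admissible states. Write $\operatorname{rad}\mathcal K$ for half the max norm diameter of $\mathcal K$. For $\varepsilon\ge0$, define compact subsets of $\mathbb R^k$ by
$$\mathcal K^\varepsilon_0=\mathcal K_0,\qquad
\mathcal K^\varepsilon_{t+1}=\Big(\bigcup_{x\in\mathcal K_t^\varepsilon}G^g_{\operatorname{rad}\mathcal K^\varepsilon_t}(x)\Big)\oplus B_\varepsilon .$$

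**Theorem 5.** Let $M_N$ be the least number of samples that certify a set $\mathcal S$ with $\mathcal K_0^N\subseteq\mathcal S\subseteq\mathcal X_0^N$.

(a) If, for some $\varepsilon>0$, every $\mathcal K_t^\varepsilon$ lies in $\mathcal X_0$, then $M_N=O(N)$.

(b) If $\mathcal K_h^0\not\subseteq\mathcal X_0$ for some $h$, then $M_N\ge h^{-1}\exp\big((N-1)/(2h)\big)$.

*Proof.* (a) Let $\eta=\min(1,\varepsilon/(2L))$. Sample all states in which one block lies on an $\eta$-net of $[-2,2]^k$ and the other blocks equal a common point of an $\eta$-net of $[-1,1]^k$. This takes at most $N\lceil2/\eta\rceil^k\lceil1/\eta\rceil^k$ samples and probes every point $(a,\dots,a)\in B_1$.

The set $\mathcal K_t^\varepsilon$ lies within $\operatorname{rad}\mathcal K_t^\varepsilon$ of the center of its bounding box. By Lemma 2(b) with $f=T$, the map $F$ sends $(\mathcal K_t^\varepsilon)^N$ into $(\mathcal K_{t+1}^\varepsilon)^N$. The union of these products is therefore certified.

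(b) Let $r_t=\operatorname{rad}\mathcal K_t^0$. Consider paths of length $h$ in $\mathbb R^k$ with $\xi(0)\in\mathcal K_0$ and $\xi(t+1)\in G^g_{r_t}(\xi(t))$. Every point of $\mathcal K_t^0$ is visited at time $t$ by such a path. For each $t<h$, select two paths that are $2r_t$ apart at time $t$.

Let the first copy follow a path that ends outside $\mathcal X_0$. Let each other copy follow one of the $2h$ selected paths, chosen uniformly and independently. Call the resulting state $x(t)$.

Fix a sample $y$ and a time $t<h$. With probability at least $1/(2h)$, a given random block of $x(t)$ is at distance at least $r_t$ from the corresponding block of $y$. So $\|x(t)-y\|<r_t$ has probability at most $\exp(-(N-1)/(2h))$. If $M$ is below the stated bound, some choice of paths avoids all $hM$ of these events. Lemma 2(a) then gives $x(t+1)\in F(x(t))$ for all $t<h$. Every certified set containing $\mathcal K_0^N$ must thus contain $x(h)\notin\mathcal X_0^N$. ∎

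### C. Uniform samples and the Euclidean norm

The last theorem holds for each individual system, rather than for a worst case.

**Theorem 6.** Fix $\ell\ge0$ and $L>\max(1,\ell)$. There is $c>0$, depending only on $L$ and $\ell$, such that the following hold whenever $M\le\frac12\exp(cn)$.

(a) Let $T$ be $\ell$-Lipschitz in the max norm, let all $L_i=L$, and let the sampled states be independent and uniform on a cube. With probability at least $1-\exp(-cn)$, the data certify no bounded set with nonempty interior.

(b) Let $T$ be $\ell$-Lipschitz in the Euclidean norm, and let the sampled states be arbitrary. Then some map agrees with the data, is $L$-Lipschitz in the Euclidean norm, and has no bounded PI set with nonempty interior.

*Proof.* (a) Translate the cube to $B_R$, let $\alpha=(1-\ell/L)/2$, and take $c\le\alpha^2/32$. Say that coordinate $i$ *splits* an ordered pair of distinct samples $(y,y')$ if $y_i\le-R\ell/L$ and $y_i'\ge R\ell/L$. This has probability $\alpha^2$. By the Chernoff bound, every pair is split by at least $\alpha^2n/2$ coordinates, except with probability at most $M^2\exp(-\alpha^2n/8)\le\exp(-cn)$. Fix data with this property.

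Suppose a certified set contains $B_\rho(a)$ with $\rho>0$. Let $x$ be a uniformly random vertex of this cube. For a pair $(y,y')$, group its splitting coordinates into disjoint couples $(i,j)$, ordered so that $a_i\ge a_j$. Each couple independently satisfies $x_i-x_j\ge2\rho$ with probability at least $1/4$. If one does, then
$$\|x-y\|+\|x-y'\|\ge(x_i-y_i)+(y'_j-x_j)\ge2\rho+2R\ell/L. \tag{12}$$
So (12) fails with probability at most $(3/4)^{\alpha^2n/4-1}\le\frac43\exp(-\alpha^2n/16)$. For a single sample, $\|x-y\|\ge\rho$ fails with probability at most $2^{-n}$. Since $\frac43M^2\exp(-\alpha^2n/16)<1$, some vertex $x$ satisfies all of these inequalities.

At this vertex, the bound $|T_i(y)-T_i(y')|\le2R\ell$ gives, for every $i$,
$$\overline F_i(x)-\underline F_i(x)=\min_{y,y'\in\mathcal Y}\big[T_i(y)-T_i(y')+L\|x-y\|+L\|x-y'\|\big]\ge2L\rho .$$
The certified set therefore contains a cube of radius $L\rho$. Repeating the argument shows that it is unbounded.

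(b) Let $a=(L+\max(1,\ell))/2$ and $\zeta=(L/a-1)/5$, so that $a>\max(1,\ell)$ and $0<\zeta<1/5$. Take $c\le\zeta^2/4$.

For a fixed $d\neq0$, a uniformly random unit vector $q$ satisfies $|q^\top d|>\zeta\|d\|_2$ with probability at most $2\exp(-n\zeta^2/2)$ [18, Lemma 2.2]. Up to sign, there are fewer than $M^2$ nonzero differences of two sampled states or of two sampled successors. Some $q$ therefore satisfies $|q^\top d|\le\zeta\|d\|_2$ for all of them.

Use orthogonal coordinates $x=(u,z)$ with $z=q^\top x$. For two sampled states, $\|\Delta x\|_2\le(1+\zeta)\|\Delta u\|_2$. On the data we can thus write $z=\varphi(u)$, $u^+=g(u)$, and $z^+=\psi(u)$, with Lipschitz constants at most $2\zeta$, $a(1+\zeta)$, and $2\zeta a$, respectively. Extend these three maps with the same constants, and define
$$T'(u,z)=\big(g(u),\ az+\psi(u)-a\varphi(u)\big).$$
This map agrees with the data, and its Lipschitz constant is at most $a(1+5\zeta)=L$. Two trajectories with the same initial $u$ separate at the rate $a^t$. Each line parallel to $q$ therefore meets a bounded PI set in at most one point. ∎

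## V. Numerical Example

The values in this section are evaluations of the bounds above, not simulation results. Consider a ring of $n/2$ blocks, each with two states:
$$x_{(j)}^+=\begin{bmatrix}1&1\\-1&-1\end{bmatrix}x_{(j+1)} .$$
The system matrix $A$ has norm $2$ in both the max and Euclidean norms, and $A^2=0$. Take all $L_i=L\ge2$. Then $k=2$ and every gain equals $\gamma_i=3(L-2)$. By Theorem 4, $M^\star=O(n)$ when $L<7/3$, and $M^\star$ is exponential in $n$ when $L>7/3$.

Now add any nonlinear coupling, sparse or dense, that is $0.05$-Lipschitz and bounded by $0.01$. Take $L=2.1$, $\eta=0.005$, and $h=2$. Theorem 3 gives $\gamma=0.642$, so the certified polytope contains $0.35\,\mathcal O_A$ in every dimension. For $n=100$ and $\delta=0.01$, the sample sizes are as follows.

| Method | Number of samples |
|---|---|
| Any test with one sample per state, as in [5] | more than $10^{32}$ are necessary |
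| Alg. 1 with sparse excitation | $2.4\times10^{12}$ suffice |
| Alg. 1 with designed samples | $1.6\times10^{7}$ suffice |

The constants have not been optimized. By Theorem 6(a), with uniform samples the sample size for this system grows exponentially in $n$ under any algorithm.

## VI. Conclusions

Deterministic invariance guarantees from data and max norm Lipschitz bounds do not always require covering the state space. For stable, nearly linear sparse networks with nearly tight bounds, polynomially many random samples give a PI polytope whose validity does not depend on that structure. For uniformly stable, nearly linear networks of bounded degree, the number of states with gain above one takes the place of the dimension in the exponent. When the bound exceeds one and the true constant by a fixed amount, uniform sampling and the Euclidean norm each rule out this saving. The behavior exactly at the thresholds of Theorems 4 and 5 remains open, as does efficient synthesis for general nonlinear networks.
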